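# On the exact separation of deepest cover inequalities in weighted norms

Claude

*Autonomous unpublished manuscript*

**Abstract** A cover inequality of maximum Euclidean depth, like one of maximum violation, can be found in time polynomial in the size $U$ of the input when the knapsack capacity is written in unary and all other data in binary. We show that, under the Exponential Time Hypothesis (ETH), this is no longer true once the variables are rescaled. Let the depth be the violation divided by a weighted $\ell$-norm of the coefficients. Under ETH, for every fixed integer $\ell\ge2$, no algorithm finds a deepest cover inequality in time $U^{o(\log\log\log U)}$, even if all $n$ norm weights are within $1/n$ of 1. The problem can be solved in time $U^{O(\log n)}$, so under ETH its unary-capacity version is neither polynomial nor $\mathcal{NP}$-hard. For $\ell\in\{1,\infty\}$ that version is polynomial. The same conditional lower bound holds for the ordinary Euclidean depth measured within a single equation, and for the knapsack problem with independent normal returns and a target.

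**Keywords** Knapsack Problem · Cover Inequalities · Cut Depth · Stochastic Knapsack · Exponential Time Hypothesis

## 1 Introduction

The *depth* of a cut is its distance from the point being separated. It is a standard criterion for selecting cutting planes [1, 2, 8], and it is natural to ask whether maximizing it is any harder than maximizing the violation. For cover inequalities, whose separation is $\mathcal{NP}$-hard [13] (see [7] for related families), Catanzaro, Coniglio, and Furini [6] showed that both criteria can be optimized by dynamic programming in time polynomial in the number of items and the capacity. They obtained the same result for a companion problem, the Point-to-Hyperplane Distance Knapsack Problem (PHD-KP).

Unlike the violation, the depth depends on the geometry of the formulation. It changes when the variables are rescaled, and when distances are measured within the equations of the model [8, 22]. The algorithm of [6] uses the fact that the norm of a cover inequality depends only on the cardinality of the cover, which fails in both situations. We ask whether some other algorithm can restore a running time polynomial in the capacity.

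Our main result (see Section 6) is that, under the Exponential Time Hypothesis (ETH), none can. Let $U$ be the capacity plus the binary encoding length of the instance. Under ETH, for every fixed integer $\ell\ge2$, a deepest cover inequality in a weighted $\ell$-norm cannot be found in time $U^{o(\log\log\log U)}$. The same holds for the unweighted Euclidean depth within one equation. Together with the algorithms of Section 3, this classifies the weighted $\ell$-norms for $\ell\in\{1,2,\dots\}\cup\{\infty\}$. With the capacity in unary, exact separation is polynomial for $\ell\in\{1,\infty\}$. For every other $\ell$ it is, under ETH, neither polynomial nor $\mathcal{NP}$-hard.

The lower bound extends to the weighted PHD-KP (see Section 7). For $\ell=2$, this is a classical stochastic knapsack problem, in which items with independent normal returns are chosen to maximize the probability of reaching a target [3, 11, 20]. We know of no earlier hardness result for any of these problems with the capacity in unary.

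The closest earlier work concerns parametric optimization, surveyed in [17]. Objectives of our type attain their optimum at a vertex of a planar projection of the feasible set [11, 18], and Gusfield's argument [10] bounds the number of such vertices for paths in acyclic graphs. Our upper bound applies these two ideas. Lower bounds on the number of vertices are known for knapsack problems with large weights [4] and for shortest paths [5, 9, 16]. They limit enumeration methods only. Moreover, the constructions for paths let the cost of a decision depend on the state of the dynamic program, whereas a knapsack item has the same cost in every state.

Our reduction (see Sections 4 and 5) borrows two tools. One is the use of a single negative square with widely separated scales to enforce consistency, which goes back to Pardalos and Vavasis [19] and Matsui [15]. The other is Toom's multiplication by evaluation and interpolation [21]. The main step is a scheme in which each digit of a knapsack equation is reused an unbounded number of times.

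## 2 On the depth of cover inequalities in weighted norms

Let $N:=\{1,\dots,n\}$, and consider the constraint $\sum_{j\in N}w_jy_j\le c$ on binary variables, with integers $0\le w_j\le c$. For a vector $x$ and a set $S$, we write $x(S):=\sum_{j\in S}x_j$. A set $C\subseteq N$ with $w(C)\ge c+1$ is a *cover*, and it gives the valid inequality $y(C)\le|C|-1$. For a rational point $\bar y\in[0,1]^n$, let $q_j:=1-\bar y_j$. The violation of the inequality at $\bar y$ is $1-q(C)$.

Given positive rational *norm weights* $h_1,\dots,h_n$ and a positive integer $\ell$, let

$$\|z\|_{h,\ell}:=\Big(\sum_{j\in N}h_j|z_j|^\ell\Big)^{1/\ell},\qquad \|z\|_{h,\infty}:=\max_{j\in N}h_j|z_j|.$$

Let $\chi^C$ be the characteristic vector of $C$. The *Weighted-Depth Separation Problem* asks for an optimal solution to

$$\max_{C\subseteq N}\left\{\frac{1-q(C)}{\|\chi^C\|_{h,\ell}}:\ w(C)\ge c+1,\ q(C)<1\right\},\qquad(\text{WD-SP}_\ell)$$

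or for the conclusion that no cover inequality is violated. The objective is the distance from $\bar y$ to the hyperplane $y(C)=|C|-1$ in the norm dual to $\|\cdot\|_{h,\ell}$ [14]. For $\ell=2$, it is the ordinary Euclidean depth after the substitution $y_j=\sqrt{h_j}\,y_j'$. The problem studied in [6] has $\ell=2$ and $h_j=1$ for all $j$.

Throughout, $\ell$ is fixed, and $U$ denotes the capacity plus the binary encoding length of the instance. In particular, $\bar y$ and $h$ are given in binary. We use ETH only through the following consequence [12]: *the 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$.*

## 3 Exact algorithms for the (WD-SP$_\ell$)

Standard dynamic programming finds a cover of minimum linear cost with $O(nc)$ arithmetic operations. This suffices for the two polyhedral norms.

**Proposition 1** *For $\ell\in\{1,\infty\}$, the* (WD-SP$_\ell$) *can be solved in time polynomial in $U$.*

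*Proof* First check that a violated cover exists by minimizing $q(C)$.

For $\ell=1$ and $\delta>0$, a cover has depth at least $\delta$ if and only if $q(C)+\delta h(C)\le1$. This is tested by one linear minimization. All depths are rational numbers of polynomial encoding length, so binary search on $\delta$ finds an optimal cover.

For $\ell=\infty$, compute for each $j$ a most violated cover among the items $i$ with $h_i\le h_j$. If $j$ has the largest norm weight in an optimal cover, then the cover computed for $j$ has no smaller violation and no larger norm. □

The next proposition follows the approach of [10, 18].

**Proposition 2** *For every integer $\ell\ge2$, the* (WD-SP$_\ell$) *can be solved in time $U^{O(\log n)}$.*

*Proof* Deleting an item neither decreases the violation nor increases the norm. It therefore suffices to search among the covers of weight at most $2c$, which include all minimal covers. For $I\subseteq N$ and $0\le s\le2c$, let

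$$\Pi(I,s):=\operatorname{conv}\{(q(S),h(S)):S\subseteq I,\ w(S)=s\}.$$

If $I$ is split into halves $I_1$ and $I_2$, then $\Pi(I,s)$ is the convex hull of the at most $2c+1$ sums $\Pi(I_1,s')+\Pi(I_2,s-s')$. A sum of two polygons has at most as many vertices as the two together. Hence each $\Pi(N,s)$ has at most $2(4c+2)^{\lceil\log_2n\rceil}$ vertices. The recursion computes them, with a set attaining each, in the stated time.

If a violated cover exists, let $\delta>0$ be the maximum depth. The convex function $(x_1,x_2)\mapsto1-x_1-\delta x_2^{1/\ell}$ is nonpositive at $(q(C),h(C))$ for every cover $C$, and it vanishes exactly for the optimal covers. It therefore vanishes at a vertex of some $\Pi(N,s)$ with $c<s\le2c$. We inspect all these vertices and compare positive depths through their $\ell$-th powers. □

Thus the version with unary capacity is not $\mathcal{NP}$-hard unless every problem in $\mathcal{NP}$ can be solved in quasi-polynomial time, which would contradict ETH. Our lower bound will instead come from a reduction that takes subexponential time.

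## 4 On sharing a few equations among many variables

All our hardness results derive from the following problem.

**Definition 1** A *parabolic instance* consists of positive integers $b$ and $L$ and of items $j\in N$ with integers $1\le w_j\le b$, $X_j$, and $Y_j$, such that

$$w(S)=b\quad\Longrightarrow\quad|S|=L\ \text{ and }\ Y(S)\ge X(S)^2\qquad\text{for all }S\subseteq N.$$

It is *tight* if some $S$ satisfies $w(S)=b$ and $Y(S)=X(S)^2$. We regard $b$ as its capacity.

We want to store a 3-coloring of $\nu$ vertices in the digits of $X(S)$, with $\log n$ and $\log b$ both $o(\nu)$. The difficulty is that the linear function $Y$ must reproduce the mixed terms of $X^2$.

We will write these terms as products of a *price*, which may be a very long number, and a *load*, which is a short integer. Such a product becomes linear once an equation fixes the load. However, the knapsack equation has room for only $o(\nu)$ bits of loads. We therefore let $m=\Theta(\log\log\nu)$ products share each equation. We fix only the sum of their loads, multiply it by the sum of their prices, and subtract the unwanted terms. This section arranges the sharing so that the unwanted terms can be charged to individual items.

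Let a graph with $\nu\ge2^{20}$ vertices be given. For an integer $m\ge2$, put

$$s_r:=m2^{r-1}\quad(r=1,\dots,m),\qquad K:=2^{s_m}.$$

Choose the largest $m$ with $K^5\le\nu$, so that $m=\Theta(\log\log\nu)$. Let $\beta:=\lceil2\nu/(mK^2)\rceil$ and $t:=3^\beta$. Since $m\le K$, we have $K^2\le\beta\le4\nu/(mK^2)$, and hence

$$t\ge2^{K^2},\qquad t^{K^2}\le3^{4\nu/m}.\tag{1}$$

In particular, $t$ exceeds each of $K^K$, $2mK^2$, and $9^m$.

Identify $\Omega:=\{0,1\}^{s_m}$ with $\{0,\dots,K-1\}$. For $u\in\Omega$, let $u^{[r]}$ be the string of its first $s_r$ bits. Each *round* $r=1,\dots,m$ has two kinds of *registers*.

- For each $u\in\Omega$, there is a *word* $(r,u)$ with *key* $u^{[r]}$. Its possible values are the polynomials of degree less than $K/2$ with coefficients in $\{0,\dots,t-1\}$.
- For each word $v=(r,u)$ and each $a\in\Omega$, there is a *sample* $(v,a)$ with key $a^{[r]}$. Its possible values are $0,\dots,t^2-1$.

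If the word $v$ has value $f$, the intended value of $(v,a)$ is $f(a)$. This is in range because $0\le f(a)<tK^{K/2}<t^2$. We number the registers $1,\dots,V$ round by round, with each word immediately followed by its samples. Here $V=mK(K+1)\le2mK^2$.

For $r\le r'$, cut a string of length $s_{r'}$ into consecutive pieces of length $s_r$. We call the pieces *blocks* of the string. A block of a block is again a block. For $x\in\Omega$, let $B(x)$ be the set of registers whose key is a block of $x$. The *groups* are the $L:=K^2$ sets

$$B(x)\cup B(x'),\qquad(x,x')\in\Omega^2.$$

Groups with different index pairs are regarded as distinct. An *assignment* of a group gives a value to each of its registers. The assignments will become the knapsack items.

The shared equations are indexed by *channels*. There are $K^2$ word channels and $K^2$ sample channels, and those of each kind are named by the strings of length $2s_m$. For $u,a\in\Omega$, let $\sigma_r(u,a)$ be the concatenation of $u^{[r]}$, $a^{[r]}$, the remaining bits of $u$, and the remaining bits of $a$. Each $\sigma_r$ is a bijection from $\Omega^2$ to the set of names. In round $r$, every channel $d$ receives an *owner* $o(d,r)$ and a *support* $\operatorname{supp}(d,r)$ as follows.

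- The word channel named $\sigma_r(u,a)$ is owned by the word $v=(r,u)$, and we call $a$ its *point*. Its support consists of the samples $(v',a)$ of all words $v'<v$.
- The sample channel named $\sigma_r(a,u)$ is owned by the sample $((r,u),a)$. Its support consists of the word $(r,u)$.

In both cases, every register of the support precedes the owner.

**Proposition 3** *The following hold.*

1. *Every group has at most $t^{5K^2}$ assignments.*
2. *Any two registers lie in a common group. So do any support and any register.*
3. *If $r<r'$, then every group containing $o(d,r')$ contains $\operatorname{supp}(d,r)$.*

*Proof* A string $x\in\Omega$ has at most $2^{m-r}$ blocks of length $s_r$. Each is a prefix of $K2^{-s_r}\le K2^{-m}$ strings of $\Omega$. Thus $B(x)$ contains at most $K2^{-r}$ words and $K^22^{-r}$ samples of round $r$. A group therefore contains at most $2K$ words and $2K^2$ samples. It has at most $(t^{K/2})^{2K}(t^2)^{2K^2}=t^{5K^2}$ assignments.

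The word $(r,u)$ lies in $B(u)$, and all samples $(v,a)$ with the same $a$ lie in $B(a)$. Hence every register and every support lies in a single set $B(x)$, which proves the second claim.

For the third, observe that the name of $d$ starts with the key of $o(d,r')$, whose length is $s_{r'}\ge2s_r$. Bits $s_r+1,\dots,2s_r$ of the name therefore form a block of this key. For the word channel $\sigma_r(u,a)$, that block is $a^{[r]}$, and the registers of the support have keys $a^{[r'']}$ with $r''\le r$. For the sample channel $\sigma_r(a,u)$, that block is $u^{[r]}$, the key of the only register of the support. In both cases, every key in the support is a block of the key of $o(d,r')$. Any $B(x)$ containing $o(d,r')$ thus contains the support. □

*Example 1* Let $m=2$, so that $s_1=2$ and $s_2=4$. The word $(2,1101)$ owns the 16 word channels whose names start with $1101$. In round 1, all these channels had points starting with $01$. Their supports in that round consist of samples with key $01$, which is a block of $1101$. A group containing the word thus contains all 16 supports, although they involve at most a quarter of the samples of round 1. □

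## 5 On knapsack solutions lying on a parabola

A *configuration* $\xi$ chooses an assignment $\xi_G$ for every group $G$. We write $\xi_{G,v}$ for the copy of register $v$ held by $G$, and $n_v\le K^2$ for the number of groups containing $v$. A word is *consistent* if all its copies are equal. A sample $(v,a)$ is consistent if $v$ is consistent, with value $f$, and all copies of the sample equal $f(a)$.

A function of $\xi$ is *separable* if it is a sum of terms that each depend on a single $\xi_G$. Separable functions will become linear functions of the items.

Put $M:=t^{K+9}$ and $\varepsilon_v:=(4M)^{-3^v}$ for $v=1,\dots,V$. Since $\varepsilon_{v+1}=\varepsilon_v^3\le\varepsilon_v^2/(4M)$, we have

$$M\sum_{v'>v}\varepsilon_{v'}\le\frac{\varepsilon_v^2}{2}.\tag{2}$$

For a word $v$, define

$$x_v(\xi):=\varepsilon_v\sum_{G\ni v}\xi_{G,v}(t),$$

where each polynomial $\xi_{G,v}$ is evaluated at $t$. Let $x_{<v}$ be the sum of $x_{v'}$ over the words $v'<v$, and let $X$ be the sum of $x_v$ over all words. Then $X$ is separable, and

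$$X^2=\sum_{v\text{ word}}\left(x_v^2+2x_{<v}x_v\right).\tag{3}$$

To split the products $x_{<v}x_v$, we use the Lagrange coefficients

$$\lambda_a:=\prod_{a'\in\Omega\setminus\{a\}}\frac{t-a'}{a-a'}=(-1)^{K-1-a}\binom ta\binom{t-a-1}{K-1-a},\qquad a\in\Omega.$$

They are integers with $|\lambda_a|\le t^K$. Any two polynomials $f,g$ of degree less than $K/2$ satisfy

$$g(t)f(t)=\sum_{a\in\Omega}\lambda_a\,g(a)f(a).\tag{4}$$

For each channel $d$ and round $r$, we now define a load $z_{d,r}(\xi_G)$ for every group containing the owner, and a price $\pi_{d,r}(\xi_G)$ for every group containing the support. If the owner is a word $v$ and the point is $a$, let

$$z_{d,r}(\xi_G):=\xi_{G,v}(a),\qquad\pi_{d,r}(\xi_G):=2\varepsilon_v\lambda_a\sum_{\text{words }v'<v}\varepsilon_{v'}n_{v'}\,\xi_{G,(v',a)}.$$

If the owner is a sample $v=(v',a)$, let

$$z_{d,r}(\xi_G):=\xi_{G,v},\qquad\pi_{d,r}(\xi_G):=-2\varepsilon_v\,\xi_{G,v'}(a).$$

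Let $P_{d,r}(\xi)$ be the price $\pi_{d,r}$ evaluated in one fixed group containing the support. Define also

$$Z_{d,r}(\xi):=\sum_{G\ni o(d,r)}z_{d,r}(\xi_G),\qquad Z_d:=\sum_{r=1}^mZ_{d,r}.$$

The total load $Z_d$ is a separable integer function with

$$0\le Z_d\le mK^2t^2<t^3.\tag{5}$$

We want the product $P_{d,r}Z_{d,r}$, but only $Z_d$ will be fixed by an equation. For $r'\ne r$, we therefore introduce a separable substitute $J_{d,r,r'}$ for the unwanted product $P_{d,r}Z_{d,r'}$:

$$J_{d,r,r'}(\xi):=\begin{cases}\displaystyle\sum_{G\ni o(d,r')}\pi_{d,r}(\xi_G)\,z_{d,r'}(\xi_G)&\text{if }r'>r,\\[3mm] n_{o(d,r')}\,\pi_{d,r}(\xi_{G^*})\,z_{d,r'}(\xi_{G^*})&\text{if }r'<r.\end{cases}$$

Here $G^*$ is a fixed group containing both $\operatorname{supp}(d,r)$ and $o(d,r')$. It exists by claim 2 of Proposition 3, and the first case is well defined by claim 3. Set

$$E_{d,r}:=P_{d,r}Z_d-\sum_{r'\ne r}J_{d,r,r'}.$$

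**Proposition 4** *If all registers preceding $o(d,r)$ are consistent, then $E_{d,r}=P_{d,r}Z_{d,r}$.*

*Proof* All registers of the support are consistent, so $\pi_{d,r}(\xi_G)=P_{d,r}$ for every group containing it. For $r'>r$, this gives $J_{d,r,r'}=P_{d,r}Z_{d,r'}$, whatever the copies of $o(d,r')$ are. For $r'<r$, the register $o(d,r')$ precedes $o(d,r)$ and is consistent. Hence $Z_{d,r'}=n_{o(d,r')}z_{d,r'}(\xi_{G^*})$, and the same identity follows. □

It remains to supply the square terms. Define the separable functions

$$D_v:=\begin{cases}\displaystyle\varepsilon_v^2\,n_v\sum_{G\ni v}\xi_{G,v}(t)^2&\text{if $v$ is a word},\\[3mm]\displaystyle\varepsilon_v\Big(\sum_{G\ni v}\xi_{G,v}^2+n_v\,\xi_{G',v'}(a)^2\Big)&\text{if $v=(v',a)$ is a sample},\end{cases}$$

where $G'$ is a fixed group containing $v'$. Finally, let

$$F:=\sum_vD_v+\sum_{d,r}E_{d,r}-X^2.\tag{6}$$

**Proposition 5** *Every configuration satisfies $F\ge0$, with equality if and only if all registers are consistent.*

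*Proof* Let $F_v$ be the sum of $D_v$ and of all $E_{d,r}$ with $o(d,r)=v$, minus $x_v^2+2x_{<v}x_v$ if $v$ is a word. By (3), $F=\sum_vF_v$.

We first show that every configuration satisfies

$$|F_v|\le M\varepsilon_v.\tag{7}$$

A price with owner $v$ has absolute value at most $2\varepsilon_vt^KVK^2t^2\le\varepsilon_vt^{K+4}$. The loads multiplying it total less than $t^3$ in $P_{d,r}Z_d$, and also in $\sum_{r'}J_{d,r,r'}$. Thus $|E_{d,r}|\le2\varepsilon_vt^{K+7}$, and the at most $K$ channels owned by $v$ contribute at most $\varepsilon_vt^{K+8}$. Next, $0\le D_v\le\varepsilon_vt^{K+2}$. For a word, $0\le x_v\le\varepsilon_vt^{K/2+1}$ and $0\le x_{<v}\le t^{K/2+2}$, so $x_v^2+2x_{<v}x_v\le3\varepsilon_vt^{K+3}$. Adding these bounds gives (7).

Now suppose that all registers preceding $v$ are consistent, and let $f_{v'}$ be the value of each word $v'<v$.

If $v=(v',a)$ is a sample, Proposition 4 gives

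$$F_v=D_v-2\varepsilon_vf_{v'}(a)\sum_{G\ni v}\xi_{G,v}=\varepsilon_v\sum_{G\ni v}\big(\xi_{G,v}-f_{v'}(a)\big)^2.$$

If $v$ is a word, put

$$g:=\sum_{\text{words }v'<v}\varepsilon_{v'}n_{v'}f_{v'},\qquad f:=\sum_{G\ni v}\xi_{G,v},$$

so that $x_{<v}=g(t)$ and $x_v=\varepsilon_vf(t)$. The samples of all earlier words precede $v$ and are consistent. Hence the channel owned by $v$ with point $a$ has $P_{d,r}=2\varepsilon_v\lambda_ag(a)$ and $Z_{d,r}=f(a)$. By Proposition 4 and (4), the channels owned by $v$ contribute

$$2\varepsilon_v\sum_{a\in\Omega}\lambda_ag(a)f(a)=2x_{<v}x_v.$$

Consequently,

$$F_v=D_v-x_v^2=\varepsilon_v^2\sum_{\{G_1,G_2\}}\big(\xi_{G_1,v}(t)-\xi_{G_2,v}(t)\big)^2,$$

where the sum ranges over the unordered pairs of groups containing $v$. Distinct values of a word give distinct integers at $t$, because their coefficients are digits in base $t$.

In both cases, $F_v=0$ if $v$ is consistent, and $F_v\ge\varepsilon_v^2$ otherwise. So $F=0$ when all registers are consistent. If $v$ is the first inconsistent register, then (2) and (7) give

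$$F\ge\varepsilon_v^2-M\sum_{v'>v}\varepsilon_{v'}>0.\qquad\square$$

We can now build the knapsack instances.

**Theorem 1** *Given a graph with $\nu\ge2^{20}$ vertices, one can compute in time $2^{O(\nu/\log\log\nu)}$ a list of parabolic instances, each with $U\le2^{O(\nu/\log\log\nu)}$, such that the graph is 3-colorable if and only if one of them is tight.*

*Proof* The coefficients of the $mK$ words have $mK\cdot(K/2)\cdot\beta\ge\nu$ ternary digits in total. Allocate a different digit to each vertex. Call an assignment of a group *proper* if it gives different digits to the endpoints of every edge whose endpoints are both stored in words of that group.

Any two words share a group. Hence the graph is 3-colorable if and only if some configuration of proper assignments has all registers consistent. By Proposition 5, this means that some configuration of proper assignments has $F=0$. If a group has no proper assignment, we output the empty list.

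Number the groups $0,\dots,L-1$ and the channels $0,\dots,2K^2-1$. Create an item $j$ for each proper assignment of each group, and let $\kappa(j)$ be the number of that group. Put $R:=t^{6K^2}$. Let $z_j\in\{0,\dots,R-1\}$ be the contribution of the assignment to the separable function $\sum_dt^{3d}Z_d$.

There is one instance for each $\tau\in\{0,\dots,R-1\}$. With $A:=L^2R2^L$, its weights and capacity are

$$w_j:=A+LR\,2^{\kappa(j)}+z_j,\qquad b:=LA+LR(2^L-1)+\tau.$$

We have $A\le w_j<A+A/L$ and $LA\le b<(L+1)A$. In particular, $w_j\le b$, and $w(S)=b$ forces $|S|=L$. Then $z(S)<LR$, and reduction modulo $LR$ shows that $z(S)=\tau$. It follows that $\sum_{j\in S}2^{\kappa(j)}=2^L-1$. These $L$ powers of two must be distinct, since otherwise their sum would have fewer than $L$ ones in binary. Thus $S$ contains exactly one item of each group.

Let $\tau_d$ be the digits of $\tau$ in base $t^3$. By (5), the sets of weight $b$ are exactly the configurations of proper assignments with $Z_d=\tau_d$ for all $d$.

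Consider the separable function

$$Y:=\sum_vD_v+\sum_{d,r}\Big(\tau_dP_{d,r}-\sum_{r'\ne r}J_{d,r,r'}\Big).$$

On those configurations, $Y-X^2=F$ by (6). Let $\Delta:=1/\varepsilon_V$, and let $X_j$ and $Y_j$ be the contributions of assignment $j$ to $\Delta X$ and $\Delta^2Y$. They are integers, and

$$Y(S)-X(S)^2=\Delta^2F\ge0\qquad\text{whenever }w(S)=b.$$

Each instance is therefore parabolic. Every configuration of proper assignments occurs for some $\tau$, so one of the instances is tight if and only if the graph is 3-colorable.

There are $t^{6K^2}$ instances, each with at most $K^2t^{5K^2}$ items and with $b\le t^{7K^2}$. Since $3^V\le(9^m)^{K^2}\le t^{K^2}$, all numbers have $t^{O(K^2)}$ bits. The construction thus takes time $t^{O(K^2)}$, with an absolute constant in the exponent. By (1), this is $2^{O(\nu/m)}=2^{O(\nu/\log\log\nu)}$. □

**Corollary 1** *Under ETH, no algorithm decides whether a parabolic instance is tight in time $U^{o(\log\log\log U)}$.*

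*Proof* The $2^{o(\nu)}$ instances of Theorem 1 have $\log U=O(\nu/\log\log\nu)$ and $\log\log\log U=O(\log\log\nu)$. Such an algorithm would decide all of them, and hence 3-colorability, in time $2^{o(\nu)}$. □

## 6 On the hardness of separating deepest cover inequalities

The bound of Corollary 1 is preserved by reductions that take time polynomial in $U$ and increase $U$ polynomially. We first turn the sets of weight $b$ into the violated covers of a knapsack constraint.

**Proposition 6** *Consider a parabolic instance and a rational vector $\rho$ with $\sum_{j\in N}|\rho_j|<1$. Add an item $0$, and set*

$$w_0:=2w(N),\qquad c:=w_0+b-1,\qquad q_0:=\frac12,\qquad q_j:=\frac{2w_j-\rho_j}{4b+2}\quad(j\in N).$$

*The point with $\bar y_j=1-q_j$ lies in the unit cube and satisfies the knapsack constraint. Its violated covers are exactly the sets $\{0\}\cup S$ with $S\subseteq N$ and $w(S)=b$. Their violation is $(1+\rho(S))/(4b+2)$.*

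*Proof* We have $0\le q_j\le1$ because $1\le w_j\le b$. Moreover, $\sum_jw_j\bar y_j\le w_0/2+w(N)=w_0\le c$. Since $w(N)\le c$, the covers are the sets $\{0\}\cup S$ with $w(S)\ge b$. The violation of such a cover is

$$\frac{2b+1-2w(S)+\rho(S)}{4b+2},$$

which is positive for $w(S)=b$ and negative for $w(S)\ge b+1$. □

**Theorem 2** *Let $\ell\ge2$ be a fixed integer. Under ETH, no algorithm solves the* (WD-SP$_\ell$) *in time $U^{o(\log\log\log U)}$. This holds even if $\bar y$ satisfies the knapsack constraint and $|h_j-1|\le1/n$ for each of the $n$ items.*

*Proof* Take a parabolic instance with item set $N$, and put

$$\Gamma:=1+\sum_{j\in N}(|X_j|+|Y_j|),\qquad T:=2^{\ell+3}(|N|+1)(L+1)\Gamma^\ell,\qquad\theta:=\frac1T.$$

Let $\eta_j:=\ell\theta X_j+\binom\ell2\theta^2Y_j$. Then

$$\sum_{j\in N}|\eta_j|\le2^\ell\theta\Gamma\le\frac1{8(|N|+1)(L+1)}.$$

Apply Proposition 6 with $\rho_j:=\theta X_j$. Choose $h_0:=1$ and $h_j:=1+(L+1)\eta_j$ for $j\in N$. These norm weights are within $1/(|N|+1)$ of 1.

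A violated cover $\{0\}\cup S$ has $L+1$ items, so the $\ell$-th power of its depth is

$$\frac{Q(S)}{(4b+2)^\ell(L+1)},\qquad\text{where }Q(S):=\frac{(1+\theta X(S))^\ell}{1+\eta(S)}.$$

The denominator of $Q(S)$ lies in $[1/2,3/2]$. By the binomial theorem, its numerator minus its denominator is

$$-\binom\ell2\theta^2\big(Y(S)-X(S)^2\big)+e,\qquad\text{with }|e|\le2^\ell\theta^3\Gamma^\ell\le\frac{\theta^2}8.$$

Since $Y(S)-X(S)^2$ is a nonnegative integer, we obtain

$$Q(S)\ge1-\frac{\theta^2}4\ \text{ if }Y(S)=X(S)^2,\qquad Q(S)\le1-\frac{7\theta^2}{12}\ \text{ otherwise}.\tag{8}$$

The parabolic instance is therefore tight if and only if a violated cover exists and a deepest one satisfies $Y(S)=X(S)^2$. The reduction is polynomial in $U$, and Corollary 1 applies. □

Combining Theorem 2 with Propositions 1 and 2 gives the classification announced in the introduction.

**Corollary 2** *Let the capacity be written in unary and all other data in binary. The* (WD-SP$_\ell$) *is polynomially solvable for $\ell\in\{1,\infty\}$. Under ETH, for every integer $\ell\ge2$ it is neither polynomially solvable nor $\mathcal{NP}$-hard.*

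The same difficulty arises without norm weights. Suppose that the model contains an equation $g^\top y=g^\top\bar y$, where $g$ is a nonzero integer vector given in binary. The *depth within the equation* of a violated cover $C$ is the Euclidean distance from $\bar y$ to the points that satisfy both this equation and $y(C)=|C|-1$. Projecting $\chi^C$ onto the orthogonal complement of $g$ shows that it equals

$$\frac{1-q(C)}{\sqrt{|C|-g(C)^2/\|g\|_2^2}}$$

whenever the denominator is positive.

**Theorem 3** *Under ETH, no algorithm finds a violated cover inequality of maximum depth within one given equation in time $U^{o(\log\log\log U)}$.*

*Proof* Take a parabolic instance, and define $\Gamma$ as above. Besides item $0$, add an item $*$ with $w_*:=0$ and $\bar y_*:=0$. It belongs to no violated cover. Set

$$g_0:=0,\qquad g_*:=\Gamma,\qquad g_j:=X_j\ \ (j\in N),\qquad\varphi:=\frac1{(L+1)\|g\|_2^2}.$$

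Then $\varphi\Gamma^2\le1/2$. Apply Proposition 6 with $\rho_j:=-\varphi Y_j/2$. Up to a positive factor independent of $S$, the squared depth of a violated cover $\{0\}\cup S$ is

$$\frac{(1-\varphi Y(S)/2)^2}{1-\varphi X(S)^2}.$$

The denominator is positive, and the numerator minus the denominator equals

$$-\varphi\big(Y(S)-X(S)^2\big)+\varphi^2Y(S)^2/4.$$

This is nonnegative if $Y(S)=X(S)^2$, and at most $-7\varphi/8$ otherwise. A deepest cover again decides whether the instance is tight, and Corollary 1 applies. □

## 7 The weighted point-to-hyperplane distance knapsack problem

Given nonnegative integer profits $p_j$, a negative integer $\alpha$, and norm weights $h_j$, the weighted version of the PHD-KP of [6] is

$$\max_{S\subseteq N}\left\{\frac{(p(S)+\alpha)^\ell}{h(S)}:\ w(S)\le c,\ p(S)+\alpha\ge0\right\}.\qquad(\text{WPHD-KP}_\ell)$$

For $\ell=2$, suppose that the items have independent normal returns with means $p_j$ and variances $h_j$. The probability that a nonempty set $S$ returns at least $-\alpha$ is an increasing function of $(p(S)+\alpha)/\sqrt{h(S)}$. Whenever the (WPHD-KP$_2$) is feasible, it therefore has the same optimal solutions as the target-achievement knapsack problem of [3, 11, 20].

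**Corollary 3** *Let $\ell\ge2$ be a fixed integer. Under ETH, no algorithm solves the* (WPHD-KP$_\ell$) *in time $U^{o(\log\log\log U)}$. The same holds for finding a knapsack solution that maximizes the probability of reaching a target with independent normal returns, when the means and variances are given in binary.*

*Proof* Given a parabolic instance, use $T$, $\theta$, $\eta$, and $Q$ from the proof of Theorem 2. Set

$$c:=b,\qquad p_j:=2Tw_j+X_j,\qquad\alpha:=-T(2b-1),\qquad h_j:=1+L\eta_j.$$

The profits and norm weights are positive. If $w(S)\le b-1$, then $p(S)+\alpha\le-T+X(S)<0$. If $w(S)=b$, then $p(S)+\alpha=T(1+\theta X(S))>0$, and the objective value is $T^\ell Q(S)/L$. By (8), the instance is tight if and only if an optimal solution exists and satisfies $w(S)=b$ and $Y(S)=X(S)^2$.

The same test applies to the stochastic problem. The sets of weight $b$ are exactly the feasible sets that reach the target with probability greater than $1/2$, and among them this probability increases with $Q(S)$. □

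## 8 Conclusions

With the capacity in unary, maximum violation and maximum Euclidean depth are both tractable criteria for separating cover inequalities [6]. We have shown that, under ETH, this equivalence depends on the geometry. A slight rescaling of the variables, or a single equation, leaves the first problem unchanged and makes the second one superpolynomial.

Our lower bounds concern exact optimization and rely on long numbers in the objective. For example, if the norm weights are integers of polynomial magnitude, adding $h(C)$ to the state of the dynamic program solves the (WD-SP$_\ell$) in time polynomial in $U$. The bounds also leave the precise exponent open: Theorem 2 excludes $o(\log\log\log U)$ under ETH, while Proposition 2 achieves $O(\log n)$.
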